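# Global convergence, exponential slowdown and depth collapse of Gradient Flow in RKHS Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the whole training dynamic of infinitely deep Residual Networks with RKHS residuals when the data must travel arbitrarily many kernel widths along separated segments. For the Gaussian kernel, this covers almost every dataset in dimension at least three once the kernel width $\sigma$ is small. Gradient flow from the identity then converges to zero loss. However, moving a point by a distance $\ell$ takes a training time of exact order $e^{\alpha\ell/\sigma}$, where $\alpha\approx0.3427$ solves $\alpha\int_0^\infty e^{-u^2/2-\alpha u}du=1/3$. The selected interpolant has exponentially more energy than a geodesic of the right-invariant metric, because an exponentially thin slice of final layers performs almost all the transport.

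At any fixed finite depth, the network degenerates to its last block. For one data point, weight decay makes the training time polynomial. The proofs rest on an exact solution of the gradient flow, self-similar in depth and training time.

**Keywords:** Residual Networks, Neural ODE, Global convergence, Implicit bias, Right-invariant metric, Self-similar solutions

## 1 Introduction

An infinitely deep Residual Network (ResNet) transports its input along an ODE $\dot x_t=v_t(x_t)$, $t\in[0,1]$. Barboni [1] takes the residuals $v_t$ in a *Reproducing Kernel Hilbert Space* (RKHS). The squared norm of the parameter is then the energy of a path of diffeomorphisms for a right-invariant metric, as in image registration [18]. He proves that gradient flow converges when the initial loss is small, and leaves three questions open. Does it converge for generic data [1, Conjecture 1]? What causes the long slow phases seen in experiments? What is its implicit bias?

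**Local convergence** The results of [1, 2, 3, 12] use a Polyak-Łojasiewicz inequality on a ball around the initialization. For the RKHS model, its constant decays exponentially with the radius. The convergence conditions of [1, 2] therefore force each point to move by at most a bounded number of kernel widths. The global results of [2] return to this situation by enlarging the readout matrix.

The closest result beyond that regime is due to Gassiat and Suciu [8]. They prove global convergence for elliptic control systems, with upper bounds exponential in the initial error. Their argument applies to our model with a single data point. With several points, uniform ellipticity fails because points may approach each other.

**Slow training and implicit bias** Deep linear networks admit exact solutions [15], and depth can either slow them down [16] or accelerate them [17]. The examples of failure in [4, 16] and [1, Section 8] come from sign or symmetry obstructions. The slowdown found here already occurs when one point is moved along a straight line. As for the selected solution, it has been argued that trained ResNets approximately follow paths of least action [7, 9]. In the RKHS model this can be tested exactly.

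### 1.1 Contributions

We answer the three questions when the segments joining the inputs to their targets are well separated at the scale of the kernel. The model and the algorithm are those of [1], and the displacements may be arbitrarily large.

- ◇ Gradient flow converges to zero loss (Theorem 2.1). For the Gaussian kernel and $d\ge3$, the conclusion of [1, Conjecture 1] thus holds for almost every dataset at all sufficiently small kernel widths (Corollary 2.1). We make no claim about the conjecture at a fixed width.
- ◇ The training time, the energy of the limit and the distribution of the transport across depth are determined up to constant factors. One exponentially growing function governs all three, and we compute its rate for the Gaussian kernel (Theorem 2.2).
- ◇ With $n$ layers, the first $n-1$ together move the data by $O(\log n)$ kernel widths, however distant the targets are (Theorem 6.1).
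- ◇ For one data point, weight decay gives an exponential acceleration (Theorem 7.1).

## 2 Deep ResNets with RKHS residuals

Let $V$ be the RKHS of vector fields on $\mathbb R^d$ with kernel $K(x,x')=k(\|x-x'\|/\sigma)I_d$.

**Definition 2.1 (Model and training).** Fix $B\in\mathbb R^{d'\times d}$ with $BB^\top=I_{d'}$, and data $(x^i,y^i)_{1\le i\le N}$ in $\mathbb R^d\times\mathbb R^{d'}$. For a control $v\in L^2([0,1],V)$, set
$$\dot x^i_t=v_t(x^i_t),\qquad x^i_0=x^i,\qquad L_i(v)=\tfrac12\|Bx^i_1-y^i\|^2,\qquad L=\sum_iL_i .$$
Training is the gradient flow $\frac{d}{d\tau}v^\tau=-\nabla L(v^\tau)$ with $v^0=0$.

The case $B=I_d$ is the model of [1]; readout matrices appear in [2]. The substitution $(x,y,v)\mapsto(x/\sigma,y/\sigma,v(\sigma\cdot)/\sigma)$ divides both the loss and the metric by $\sigma^2$, so it preserves training time. **We take $\sigma=1$ unless $\sigma$ is displayed.**

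**Assumption 2.1 (Localized admissible kernel).** The profile $k$ is positive, $k(0)=1$, $k'<0$ on $(0,\infty)$, and $\bar k:=\int_0^\infty k<\infty$. Every $v\in V$ is $C^3$, with $\sum_{j\le3}\|D^jv\|_\infty\le\kappa\|v\|_V$.

This is assumed throughout. We extend $k$ evenly. Then $k'(0)=0$, and $k''(0)<0$ by Bochner's theorem. Examples are the Gaussian kernel $k(u)=e^{-u^2/2}$ and the Matérn (Sobolev) kernels of order $\nu>3$, for which $\kappa$ does not depend on $d$.

Positive constants $c,C$ depend only on $k$ and $\kappa$, and $a\asymp b$ means $cb\le a\le Cb$. For controls, $\|v\|$ is the $L^2$ norm and $\|v\|_1=\int_0^1\|v_t\|_Vdt$.

### 2.1 Convergence results

Let $S_i$ be the segment from $x^i$ to $x^i+B^\top(y^i-Bx^i)$. Set
$$\ell_i=\|y^i-Bx^i\|,\qquad \ell=\max_i\ell_i,\qquad \Delta=\min_{i\ne j}\operatorname{dist}(S_i,S_j),\qquad \eta=\sup_{u\ge\Delta-2}\big(k(u)+|k'(u)|\big),$$
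with $\eta=0$ if $N=1$.

**Theorem 2.1 (Global convergence and implicit bias).** *There are a constant $C_0$ and an increasing function $\mu:[0,\infty)\to[1,\infty)$, determined by $k$, with*
$$c\,e^{cu}\le\mu(z+u)/\mu(z)\le C\,e^{Cu}\qquad(z,u\ge0),\tag{1}$$
*such that the following holds. Assume*
$$\eta\le e^{-C_0(1+\ell+\log N)}.\tag{2}$$
*Then $v^\tau$ converges to a control $v^\infty$ with zero loss, and $L(v^\tau)\le e^{-\tau/\mu(\ell)}L(0)$. If $\ell\ge2$, then moreover:*

*(i) (Training time) The first time $T$ at which all errors $\|Bx_1^i-y^i\|$ are at most $1$ satisfies $T\asymp\mu(\ell)$.*

*(ii) (Energy) $\|v^\infty\|^2\asymp\sum_i\min(\ell_i,1)^2\mu(\ell_i)$, whereas some control with zero loss has $\|v\|^2\le2\sum_i\ell_i^2$.*

*(iii) (Depth collapse) At every training time $\tau\in[0,\infty]$, for all $i$ and all $t<1$,*
$$\mu\big(\|x^i_t-x^i\|\big)\asymp\min\Big\{\mu\big(\|x^i_1-x^i\|\big),\ \frac1{1-t}\Big\}.$$

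For Matérn kernels, (2) holds when $\Delta\ge C(1+\ell+\log N)$. For the Gaussian kernel it suffices that
$$\Delta^2\ge C(1+\ell+\log N).\tag{3}$$

**Theorem 2.2 (Exact exponent).** *For the Gaussian kernel, $e^{-\alpha z}\mu(z)$ has a finite positive limit as $z\to\infty$, where $\alpha\approx0.3427$ is the unique positive root of*
$$\alpha\int_0^\infty e^{-u^2/2-\alpha u}\,du=\frac13.\tag{4}$$

**Corollary 2.1 (Generic data).** *Fix data whose segments $S_i$ are pairwise disjoint, and use the Gaussian kernel of width $\sigma$. For all small $\sigma$, gradient flow converges to zero loss. If $\ell>0$, bringing all errors below $\sigma$ takes time $\asymp e^{\alpha\ell/\sigma}$, and the trained network satisfies*
$$\|x_t^i-x^i\|=\min\Big\{\ell_i,\ \frac\sigma\alpha\log\frac1{1-t}\Big\}+O(\sigma).$$
*For every $s>0$, the loss at time $\tau=e^{\alpha s/\sigma}$ tends to $\frac12\sum_i(\ell_i-s)_+^2$ as $\sigma\to0$.*

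Thus the first 99% of the layers move the data by a bounded number of kernel widths. The second half of the journey of $x^i$ takes place in a fraction $\asymp e^{-\alpha\ell_i/(2\sigma)}$ of the depth.

**Remark 2.1 (Which data are covered).**

- ◇ Let $B=I_d$ and $d\ge3$. Intersecting segments have coplanar endpoints, so the corollary applies to an open set of datasets of full measure.
- ◇ Pad the inputs with $d'$ zeros and let $B$ read these new coordinates. The corollary then applies to *every* dataset with distinct inputs.
- ◇ Let $B=I_d$ and $\sigma=1$, and let all $x^i,y^i$ be independent standard Gaussian vectors, with $N\le e^{cd}$. The distance between two segments is at least the smallest singular value of the $d\times4$ matrix of their endpoints. This is below $\sqrt d-2-s$ with probability at most $e^{-s^2/2}$ [6]. Hence, with probability tending to one as $d\to\infty$, we have $\Delta\ge\sqrt d/2$ and $\ell\asymp\sqrt d$. Then (3) holds, and training succeeds in time $e^{\Theta(\sqrt d)}$.

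**Remark 2.2 (The regime is not lazy).** At initialization, the Neural Tangent Kernel (NTK) is almost the identity, and the linearized model has $T\asymp\log\ell$. During training its smallest eigenvalue falls to about $1/\mu(\ell)$. The bad conditioning is created by training itself.

### 2.2 Gradient and a priori estimates

Fix one data point and drop its index. Write $X(v)=x_1$, and let $J_t$ be the Jacobian at $x_t$ of the flow from layer $t$ to layer $1$. The variation of $x_t$ in a direction $\omega$ solves $\dot\xi_t=Dv_t\,\xi_t+\omega_t$ with $\xi_0=0$, all fields being evaluated at $x_t$. Hence
$$DX(v)\omega=\int_0^1J_t\,\omega_t\,dt,\qquad\nabla L_i(v)_t=-K(\cdot,x_t)p_t,\qquad p_t=J_t^\top B^\top(y-Bx_1).\tag{5}$$
The second variation solves the same linear equation with source $D^2v_t[\xi_t,\xi_t]+2D\omega_t\,\xi_t$, so
$$\nabla^2L_i(v)[\omega,\omega]=\|B\xi_1\|^2-\int_0^1\big\langle p_t,\ D^2v_t[\xi_t,\xi_t]+2D\omega_t\,\xi_t\big\rangle dt.\tag{6}$$
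For $U\subset\mathbb R^d$, put $|g|_U=\int_0^1\sup_U(\|g_t\|+\|Dg_t\|)\,dt$.

**Lemma 2.1.** *Let $v$ be a control and $M=e^{C(1+\|v\|_1)}$, with $C$ large enough.*

*(a) On the unit ball around $v$, the quantities $J_t$, $DX$ and $D^2X$ are bounded by $M$, and $D^2X$ is $M$-Lipschitz.*

*(b) Let $U$ contain the $\frac12$-neighborhood of the trajectory $(x_t)$, and let $|g|_U<1/(2M)$. Replacing $v$ by $v+g$ changes $x_t$, $J_t$ and $DX$ by at most $M|g|_U$.*

*Proof.* The variational equations are linear with coefficient $Dv_t(x_t)$, whose norm has integral at most $\kappa\|v\|_1$. Grönwall's lemma, applied to these equations and to their differences, gives (a).

For (b), let $x'_t$ be the new trajectory. While it stays in $U$, both $\|\dot x'_t-\dot x_t\|$ and $\|D(v+g)_t(x'_t)-Dv_t(x_t)\|$ are at most
$$\kappa\|v_t\|_V\|x'_t-x_t\|+\sup_U(\|g_t\|+\|Dg_t\|).$$
Grönwall's lemma bounds $x'_t-x_t$, which keeps $x'_t$ in $U$, and then bounds the change of $J_t$. The bound on $DX$ follows from (5). □

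In particular $\nabla L$ is Lipschitz on bounded sets. Since $\|v^\tau\|^2\le\tau L(0)$, gradient flow exists for all times and is unique.

## 3 Exact training dynamic for one data point

By (5), training adds to each layer a bump centered at the current position of the point. As the point advances, the older bumps stay behind it. The point therefore sits on their front slope, where the flow contracts, and this contraction damps the gradient sent to earlier layers.

After a change of training time $\tau\mapsto\theta$, the position at layer $t$ turns out to depend only on the product $t\theta$. We first construct the corresponding profile.

### 3.1 The self-similar profile

Consider the system
$$Z'(r)=\int_0^1k\big(Z(r)-Z(rs)\big)q(rs)\,ds,\qquad q'(r)=-q(r)\int_0^1k'\big(Z(r)-Z(rs)\big)q(rs)\,ds,\tag{7}$$
with $Z(0)=0$ and $q(0)=1$. The right-hand sides are locally Lipschitz functions of the past, in the supremum norm. Picard iteration gives a maximal $C^1$ solution on an interval $[0,r_*)$, which is unbounded if $r_*<\infty$. The equations give successively $q>0$, $Z'>0$ and $q'\ge0$.

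Let $r(z)$ be the inverse of $Z$, and define
$$\mu(z)=\frac{q(r(z))}{Z'(r(z))},\qquad W(z)=\int_0^zk(u)\mu(z-u)\,du,\qquad G(z)=-\int_0^zk'(u)\mu(z-u)\,du.$$
Then $\mu(0)=1$, $q\,dr=\mu\,dz$ and $W'=\mu-G$. System (7) reads $rZ'=W$ and $rq'=qG$. Therefore
$$\frac{d\log r}{dz}=\frac1W,\qquad\mu W=rq,\qquad(\mu W)'=\mu(1+G),\qquad W\mu'=\mu\,(1+2G-\mu).\tag{8}$$

**Lemma 3.1 (Growth of the profile).** *The function $\mu$ is defined and increasing on $[0,\infty)$, and satisfies (1). Moreover,*
$$W(z)\asymp\int_0^z\mu\asymp\min(z,1)\,\mu(z),\qquad r(z)\asymp\min(z,1),\qquad Q(z):=2\int_0^z\mu W\asymp W(z)^2 .\tag{9}$$

*Proof. Monotonicity.* Put $\beta=\mu/W$ and $E=1+2G-\mu$. Then $\mu'=\beta E$, $E'=2G'-\beta E$ and $E(0)=0$. Hence
$$E(z)=2\int_0^zG'(s)\,e^{-\int_s^z\beta}\,ds.$$
We have $G'(z)=-\int_0^zk''(u)\mu(z-u)du$, which is positive for small $z>0$. So $E>0$ there. As long as $E>0$, the function $\mu$ increases, and integration by parts gives
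$$G'(z)=-k'(z)-\int_0^zk'(u)\mu'(z-u)\,du>0.\tag{10}$$
Thus $E$ has no first positive zero. Consequently $\mu$ increases and $\mu\le1+2G$.

*Upper bound.* Choose $u_0$ with $k(u_0)=3/4$. Then $G(z)\le\frac14\mu(z)+\frac34\mu(z-u_0)\mathbf 1_{z>u_0}$. With $\mu\le1+2G$, this gives $\mu\le2$ on $[0,u_0]$, and beyond that
$$\mu(z)\le2+3\mu(z-u_0)\le5\mu(z-u_0).$$
This proves the upper bound in (1). It also gives $W\asymp\min(z,1)\mu$, since $W\le\min(z,\bar k)\mu$.

Suppose that $Z$ were bounded. Then $\mu$, $W$ and $r\le\int_0^rq=\int_0^{Z}\mu$ would be bounded, and so would $q=\mu W/r$ near $r_*$. This contradicts maximality. So $\mu$ is defined on $[0,\infty)$.

*Lower bound.* By (8),
$$(\mu W)'=\mu(1+G)\ge\frac{\mu^2}2\ge\frac{\mu W}{2\bar k}.$$
Since $\mu W\asymp\mu^2$ on $[1,\infty)$, the lower bound in (1) follows. The estimates on $\int_0^z\mu$ and $Q$ follow from (1). The estimate on $r$ follows from $Z'(0)=1$ and $\int_1^\infty dz/W<\infty$. □

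### 3.2 Solution of the gradient flow

Let $N=1$. After a translation, the input is $0$ and its segment is $[0,\ell]\mathbf e$, where $\mathbf e$ is a unit vector with $B^\top B\mathbf e=\mathbf e$.

**Property 3.1 (Exact solution).** *Let $\theta$ solve $d\theta/d\tau=(\ell-Z(\theta))/q(\theta)$ with $\theta(0)=0$. Write $\zeta=Z(\theta)$ and $z_t=Z(t\theta)$. The gradient flow is $v^\tau_t=\phi_t\,\mathbf e$, where*
$$\phi_t(x)=\int_0^\theta k\big(\|x-Z(ts)\mathbf e\|\big)q(ts)\,ds=\frac1t\int_0^{z_t}k\big(\|x-u\mathbf e\|\big)\mu(u)\,du.\tag{11}$$
*The trajectory is $x_t=z_t\mathbf e$, and*
$$\frac{d\zeta}{d\tau}=\frac{\ell-\zeta}{\mu(\zeta)},\qquad DX\,DX^*=\frac{\mathbf e\mathbf e^\top}{\mu(\zeta)}+(I-\mathbf e\mathbf e^\top).\tag{12}$$

*Proof.* Define $v$ by (11). By (7),
$$\phi_t(z_t\mathbf e)=\theta Z'(t\theta)=\partial_tz_t,\qquad\nabla\phi_t(z_t\mathbf e)=-\big(\partial_t\log q(t\theta)\big)\mathbf e.$$
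Hence $x_t=z_t\mathbf e$. The matrix $J_t$ multiplies $\mathbf e$ by $q(t\theta)/q(\theta)$ and is the identity on $\mathbf e^\perp$. It follows that
$$p_t=(\ell-\zeta)\frac{q(t\theta)}{q(\theta)}\mathbf e,\qquad-\nabla L(v)=\frac{\ell-\zeta}{q(\theta)}\,\partial_\theta v=\frac{dv}{d\tau}.$$
So $v$ is the gradient flow, and the first identity in (12) is the chain rule.

Applying (5) to $\omega=\partial_\theta v$ gives $Z'(\theta)=\int_0^1q(t\theta)^2dt/q(\theta)$. The eigenvalue of $DX\,DX^*=\int_0^1J_tJ_t^\top dt$ along $\mathbf e$ is therefore $Z'(\theta)/q(\theta)=1/\mu(\zeta)$. □

**Lemma 3.2 (Geometry of the solution).** *Along this flow,*
$$\|v\|_1\asymp\zeta,\qquad\|v\|^2\asymp\min(\zeta,1)^2\mu(\zeta),\qquad\mu(z_t)\asymp\min\{\mu(\zeta),(1-t)^{-1}\}.$$

*Proof.* By (11) and (9), $\|v_t\|_V=\sqrt{Q(z_t)}/t\asymp W(z_t)/t=\partial_tz_t$. This gives the first claim. It also gives $\|v\|^2\asymp\theta\int_0^\zeta(W/r)\,dz$, and the second claim follows from $\theta=r(\zeta)$ and (9).

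By (8), $\log(1/t)=\int_{z_t}^\zeta dz/W$. If $z_t\ge1$, this yields $1-t\le C/\mu(z_t)$, a bound which is trivial if $z_t\le1$. Together with $z_t\le\zeta$, this is the upper bound in the third claim.

The lower bound is immediate if $t\le1/2$ or $z_t\ge\zeta-1$. Otherwise,
$$2(1-t)\ge\log(1/t)\ge\int_{z_t}^{z_t+1}\frac{dz}W\ge\frac c{\mu(z_t)}.\qquad\square$$

### 3.3 Curvature along the flow

Training lasts an exponential time, so a direct Grönwall argument would amplify perturbations doubly exponentially. The next lemma removes one exponential. It uses the fact that the point always lies where $\phi_t$ is strongly concave.

**Lemma 3.3 (Integrable negative curvature).** *Along the flow, $\nabla^2L(v^\tau)\succeq-C\,\frac{d\zeta}{d\tau}\,\mathrm{Id}$.*

*Proof.* If $\zeta\le1$, then $\|v\|_1\le C$. Lemma 2.1 gives the lower bound $-C(\ell-\zeta)$, which suffices by (12).

Let $\zeta\ge1$. Differentiating (11) and writing $z=z_t$,
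$$-t\,D^2\phi_t(x_t)=G'(z)\,\mathbf e\mathbf e^\top+\Big(\int_0^z\frac{-k'(u)}u\,\mu(z-u)\,du\Big)(I-\mathbf e\mathbf e^\top).$$
The second coefficient is at least $cW(z)$, because $-k'(u)/u\ge c$ on $(0,1]$.

For the first coefficient, use (1) to choose $u_1$ with $\mu(\cdot+u_1)\ge2\mu$. If $z\le1+u_1$, then (10) gives $G'(z)\ge-k'(z)\ge cW(z)$. Otherwise, restricting the integral in (10) to $[1,1+u_1]$ gives
$$G'(z)\ge c\big(\mu(z-1)-\mu(z-1-u_1)\big)\ge cW(z).$$

Thus $-D^2\phi_t\succeq c\,\phi_tI$ at $x_t$. By (6),
$$\nabla^2L[\omega,\omega]\ge\int_0^1\|p_t\|\Big(c\,\phi_t(x_t)\|\xi_t\|^2-2\kappa\|\omega_t\|_V\|\xi_t\|\Big)dt\ge-C\int_0^1\frac{\|p_t\|}{\phi_t(x_t)}\|\omega_t\|_V^2\,dt.$$
Finally, $rq=\mu W$ and $\phi_t(x_t)=W(z_t)/t$ give
$$\frac{\|p_t\|}{\phi_t(x_t)}=\frac{(\ell-\zeta)\,\mu(z_t)}{\mu(\zeta)W(\zeta)}\le\frac{\ell-\zeta}{W(\zeta)}\le C\,\frac{d\zeta}{d\tau}.\qquad\square$$

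## 4 Proof of Theorem 2.1

Let $\bar v^{i,\tau}$ be the gradient flow of $L_i$ alone, started at $0$, and let $\bar x^i_t$ be the trajectory of $x^i$ under it. We show that the full flow stays close to the sum of these flows for all time.

**Property 4.1 (Decoupling).** *Let $R\ge1+\ell+\log N$ and $\lambda\in[e^{-R},1]$. Assume that for all $i$ and $\tau$:*

*(H1) $\bar x^i_t\in S_i$ for all $t$, and $\|\bar v^{i,\tau}\|_1\le R$;*

*(H2) $DX_i\,DX_i^*\succeq\lambda I$ at $\bar v^{i,\tau}$;*

*(H3) $\nabla^2L_i(\bar v^{i,\tau})\succeq-h_i(\tau)\,\mathrm{Id}$, with $h_i\ge0$ and $\int_0^\infty h_i\le R$.*

*If $\eta\le e^{-C_1R}$ for a large enough constant $C_1$, then $v^\tau$ converges and $L(v^\tau)\le e^{-\lambda\tau}L(0)$. Moreover, at all training times,*
$$\Big\|v^\tau-\sum_i\bar v^{i,\tau}\Big\|\le\eta^{1/3},\qquad\|x_t^i-\bar x_t^i\|\le\eta^{1/3}.\tag{13}$$

*Proof.* We may assume $N\ge2$. Write $a\lessapprox b$ for $a\le e^{CR}b$, with $C$ independent of $C_1$. Let $U_i$ be the unit neighborhood of $S_i$, and set
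$$v^{i,\tau}=-\int_0^\tau\nabla L_i(v^s)\,ds,\qquad\omega^i=v^i-\bar v^i,\qquad g^i=\sum_{j\ne i}v^j.$$
Then $v=\bar v^i+\omega^i+g^i$ for each $i$. Let $[0,\tau_*)$ be the maximal interval on which $\|\omega^i\|<\sqrt\eta$ and $|g^i|_{U_i}<\sqrt\eta$ for all $i$. We work on this interval.

*Part 1: decay of the loss.* By Lemma 2.1(b), the values of $x^i_t$, $J^i_t$ and $DX_i$ at $v$, and also at $v^i$, differ by $\lessapprox\sqrt\eta$ from their values at $\bar v^i$. In particular $x^i_t\in U_i$.

The vector of errors $\rho=(y^i-Bx^i_1)_i$ satisfies $d\rho/d\tau=-\Theta\rho$, where the NTK $\Theta$ has blocks
$$\Theta_{ij}=B\int_0^1k\big(\|x^i_t-x^j_t\|\big)J^i_t(J^j_t)^\top dt\;B^\top .$$
The off-diagonal blocks have norm $\lessapprox\eta$. With (H2), this gives $\Theta\succeq\frac\lambda2I$ when $C_1$ is large. Hence
$$L(v^\tau)\le e^{-\lambda\tau}L(0),\qquad\|p^i_t\|\lessapprox e^{-\lambda\tau/2}.\tag{14}$$

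*Part 2: interactions.* By (5) and (14), $v^j_t$ is a superposition of kernels centered in $U_j$, with total mass $\lessapprox1$. Therefore $|g^i|_{U_i}\lessapprox\eta$. Lemma 2.1(b), applied at $v^i$, gives $\|\nabla L_i(v)-\nabla L_i(v^i)\|\lessapprox\eta$.

*Part 3: stability.* Lemma 2.1(a) and the bound $\|\omega^i\|^2\le\eta$ now give
$$\Big\|\frac{d\omega^i}{d\tau}+\nabla^2L_i(\bar v^i)\,\omega^i\Big\|\lessapprox\eta.$$
Take the scalar product with $\omega^i$ and use (H3). We obtain $\|\omega^{i,\tau}\|\lessapprox\eta\tau$.

After time $\tau_1=2\lambda^{-1}\log(1/\eta)$, the curve $v^i$ has remaining length $\lessapprox\eta$, by (14). The same holds for $\bar v^i$, by (H2). Thus $\|\omega^i\|\lessapprox\eta\log(1/\eta)$ on all of $[0,\tau_*)$.

For large $C_1$, the bounds on $\|\omega^i\|$ and $|g^i|_{U_i}$ are below $\sqrt\eta/2$. Hence $\tau_*=\infty$, and (13) follows. By (14), the flow has finite length, so it converges. □

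*Proof of Theorem 2.1.* Lemma 3.1 gives (1). Property 3.1 and Lemmas 3.2 and 3.3 give (H1)–(H3), with $R=C(1+\ell)+\log N$ and $\lambda=1/\mu(\ell)$. Property 4.1 then proves convergence and the bound on the loss.

(i) By (12), the output of the $i$-th one-point flow has covered the distance $\zeta$ at time
$$\tau_i(\zeta)=\int_0^\zeta\frac{\mu(u)}{\ell_i-u}\,du.\tag{15}$$
All one-point errors are therefore at most $1/2$ by time $2\int_0^\ell\mu\le C\mu(\ell)$. If $\ell_i=\ell$, the $i$-th one-point error exceeds $3/2$ until time $\tau_i(\ell-3/2)\ge\mu(\ell-2)/4$. We conclude by (13) and (1).

(ii) By (11), $|\langle\bar v^{i,\infty},\bar v^{j,\infty}\rangle|\le e^{CR}\eta$ for $i\ne j$. The estimate on $\|v^\infty\|^2$ follows from (13) and Lemma 3.2.

For the comparison, move each point along its segment at constant speed, and let $v_t$ be the field of minimal norm with these velocities. Since $N\eta\le1/2$, the kernel matrix is at least $\frac12I$. Hence $\|v_t\|_V^2\le2\sum_i\ell_i^2$.

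(iii) This follows from Lemma 3.2, (13) and (1). □

## 5 The case of the Gaussian kernel

The left side of (4) equals $\int_0^\infty e^{-u^2/(2\alpha^2)-u}du$, so it increases from $0$ to $1$. It can be evaluated from the expansion
$$\int_0^\infty e^{-u^2/2-au}du=\sqrt{\pi/2}\,e^{a^2/2}-\sum_{j\ge0}\frac{a^{2j+1}}{(2j+1)!!}.$$
Its values at $1/3$ and $0.346$ are $0.326\ldots$ and $0.335\ldots$. Hence
$$1/9<\alpha^2<3/25.\tag{16}$$

Let $\mathbb E$ denote expectation for the probability density $f(u)=3\alpha\,e^{-u^2/2-\alpha u}$ on $[0,\infty)$. Put $H(u)=1+u/\alpha$, so that $f'=-\alpha Hf$, and put $\psi(a)=a-1-\log a$.

We will construct a Lyapunov functional from $\psi$. Entropies of this kind are classical for renewal equations and age-structured models [11, 13]. Here the nonlinearity produces a term of the wrong sign, which the next lemma absorbs.

**Lemma 5.1 (Entropy inequality).** *There is $\epsilon>0$ such that every positive function $a$ with $\mathbb Ea=1/w$ and $w\in[5/6,6/5]$ satisfies*
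$$\mathbb E[H\psi(a)]\ge(1+\epsilon)\frac{(w-1)^2}{w}.$$

*Proof.* Integration by parts gives $\mathbb E[Hg(H)-\alpha^{-2}g'(H)]=3g(1)$ for $g(H)=1$, $H$ and $1/H$. With (16), these three identities give
$$\mathbb EH=3,\qquad\operatorname{Var}H=\alpha^{-2}-6<3,\qquad\mathbb EH^{-2}=2\alpha^2<\tfrac14.$$
Let $h=\mathbb EH^{-1}$. The Cauchy-Schwarz inequality for the covariance of $H$ and $1/H$ gives $(3h-1)^2\le3(\frac14-h^2)$. This forces $h<5/11$.

We claim that
$$\mathbb E\,\frac1{H-1+b^2}<\frac1{b+b^2}\qquad\text{for all }b\in[5/6,6/5].\tag{17}$$
For $b\le1$ we have $H-1+b^2\ge b^2H$, so the left side is less than $5/(11b^2)\le1/(b+b^2)$. For $b\ge1$, apply Jensen's inequality to the concave function $s\mapsto s/(1+(b^2-1)s)$ of $s=1/H$. The left side is then at most $1/(h^{-1}-1+b^2)<1/(6/5+b^2)$. This proves (17). By compactness, it remains true with a factor $1-\epsilon'$ on the right, for some $\epsilon'>0$.

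Pointwise minimization over $a>0$ shows that
$$H\psi(a)-(1-w^2)(a-1)\ \ge\ 1-w^2+H\log\Big(1-\frac{1-w^2}H\Big)=-\int_w^1\frac{2b(1-b^2)}{H-1+b^2}\,db.$$
Taking expectations and using (17),
$$\mathbb E[H\psi(a)]\ge(1-w^2)\Big(\frac1w-1\Big)-(1-\epsilon')(1-w)^2=\frac{(1-w)^2}w+\epsilon'(1-w)^2.\qquad\square$$

*Proof of Theorem 2.2. Part 1: a priori bounds.* Put $\beta=\mu/W$ and $\gamma=G/W$. By (8),
$$\frac{\beta'}\beta=\frac1W+3\gamma-2\beta,\qquad\frac{\mu'}\mu=\frac23\frac{\beta'}\beta+\frac\beta3+\frac1{3W}.\tag{18}$$
Since $-k'(u)=uk(u)$, the number $\gamma$ is the mean of the probability density $k(u)\mu(z-u)/W(z)$ on $[0,z]$. This density is at most $\beta$, so $\gamma\ge1/(2\beta)$. Its ratio to $k$ is nonincreasing, so $\gamma$ is at most the half-normal mean $\sqrt{2/\pi}$.

As $1/W=O(e^{-cz})$, the first equation in (18) yields
$$\liminf_{z\to\infty}\beta\ge\frac{\sqrt3}2,\qquad\limsup_{z\to\infty}\beta\le\frac32\sqrt{\frac2\pi}.$$
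By (16), the function $w:=\beta/(3\alpha)$ eventually stays in a compact subset of $(5/6,6/5)$. We restrict to such $z$. For $Y(z)=e^{-\alpha z}\mu(z)$, the second equation in (18) reads
$$\frac{Y'}Y=\frac23\frac{w'}w+\alpha(w-1)+O(e^{-cz}),\tag{19}$$
and this quantity is bounded.

*Part 2: Lyapunov functional.* Let $a_z(u)=Y(z-u)/Y(z)$ for $u\le z$, and $a_z(u)=1$ for $u>z$. By the definition of $W$, we have $\mathbb Ea_z=1/w+O(e^{-cz})$. Define
$$\mathcal H(z)=\mathbb E\,\psi(a_z)=\int_0^zf(z-s)\,\psi\Big(\frac{Y(s)}{Y(z)}\Big)ds,\qquad\mathcal L=\mathcal H-\tfrac23\psi(1/w).$$
Using $\psi(1)=0$ and $a\psi'(a)=a-1$, we find
$$\mathcal H'=-\alpha\,\mathbb E[H\psi(a_z)]+\frac{Y'}Y\,(1-\mathbb Ea_z).$$
The derivative of $\psi(1/w)$ is $(1-1/w)\,w'/w$. So the terms in $w'$ cancel when we substitute (19):
$$\mathcal L'=-\alpha\Big(\mathbb E[H\psi(a_z)]-\frac{(w-1)^2}w\Big)+O(e^{-cz}).$$
Apply Lemma 5.1 with $1/\mathbb Ea_z$ in place of $w$. Since $\mathbb E[H\psi(a_z)]\ge\mathcal H\ge\mathcal L$, we get $\mathcal L'\le-c\mathcal L+Ce^{-cz}$. Hence $\mathcal L\le Ce^{-cz}$.

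On the other hand, Jensen's inequality gives $\mathcal H\ge\psi(\mathbb Ea_z)$, so $\mathcal L\ge\frac13\psi(1/w)-Ce^{-cz}$. Therefore $w-1=O(e^{-cz})$. Integrating (19) shows that $\log Y$ has a finite limit. □

*Proof of Corollary 2.1.* After rescaling, (3) reads $\Delta^2/\sigma^2\ge C(1+\ell/\sigma+\log N)$, which holds for small $\sigma$. Theorems 2.1 and 2.2 give all the claims except the last.

By (15), the $i$-th one-point output covers a fixed distance $s'\in(0,\ell_i)$ at time $e^{(\alpha s'+o(1))/\sigma}$. At time $e^{\alpha s/\sigma}$ it has therefore covered $\min(s,\ell_i)+o(1)$. We conclude by (13). □

**Remark 5.1 (Length of the selected path).** Theorem 2.2 and (4) give $W\sim\mu/(3\alpha)$ and $Q\sim3W^2$. For one point, the trained path of diffeomorphisms thus has length $\|v^\infty\|_1=\int_0^\ell\sqrt Q/W\sim\sqrt3\,\ell$, while the geodesic has length $\ell$. The exponential excess of energy is due to the concentration of this path in the last layers.

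## 6 Networks of finite depth

Consider the network $x_{l+1}=x_l+\frac1nv_l(x_l)$, $0\le l<n$, with output $Bx_n$ and metric $\|v\|^2=\frac1n\sum_l\|v_l\|_V^2$. It is trained by gradient flow from $0$. Scalings of this type are used to make training insensitive to depth [5, 12].

**Theorem 6.1 (Collapse onto the last block).** *Let $n\ge2$, and assume $\eta\le e^{-C_0(n(1+\ell)+\log N)}$ with $C_0$ large enough. Then gradient flow converges to zero loss, and at all training times*
$$\|x^i_l-x^i\|\le C\log n\qquad\text{for all }i\text{ and all }l\le n-1.$$
*In the setting of Corollary 2.1 with $n$ fixed, the assumption holds for small $\sigma$, and $L(v^\tau)\to e^{-2\tau/n}L(0)$ as $\sigma\to0$, for every $\tau$.*

The limit is the loss curve obtained by training the last block alone. The linearized model predicts $e^{-2\tau}L(0)$.

*Proof. Part 1: monotonicity for one point.* Let $N=1$ and $\ell>0$. By symmetry, $x_l=z_l\mathbf e$, and $v_l/n$ is a superposition of kernels centered on the axis and directed along $\mathbf e$. Let $g_l$ be its scalar restriction to the axis, and set $a_l=1+g_l'(z_l)$. With dots denoting derivatives in $\tau$,
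$$\dot g_l=k(\cdot-z_l)\,p_{l+1}/n,\qquad p_l=a_lp_{l+1},\qquad p_n=\ell-z_n.$$
By induction on $l$, we have $\dot z_l=\Theta_lp_l/n$, where
$$\Theta_0=0,\qquad\Theta_{l+1}=1+a_l^2\Theta_l.$$
In particular $0<p_n\le\ell e^{-\tau/n}$. Since $k'(0)=0$,
$$\dot a_l=g_l''(z_l)\,\dot z_l=\big(g_l''(z_l)\,\Theta_l\,p_{l+1}/n\big)\,a_l,$$
so $a_l$ never vanishes. Hence all $p_l$ are positive, $z_l$ increases with $\tau$ for $l\ge1$, and $0=z_0\le\dots\le z_n<\ell$.

For $1\le l<n$, regard $a_l$ and $\Theta_l$ as functions of $z=z_l$, and put $m_l=1/(a_l\Theta_l)$. Then
$$g_l(\cdot)=\int_0^zk(\cdot-u)\,m_l(u)\,du,\qquad a_l(z)=1+\int_0^zk'(u)\,m_l(z-u)\,du\le1.\tag{20}$$
As $a_0=1$, we get $\Theta_l\le n$ for all $l$.

Suppose that $\Theta_l$ is nonincreasing, as is the case for $\Theta_1=1$. The derivative $a_l'(z)=g_l''(z)$ is negative for small $z>0$, because $k''(0)<0$. While it is negative, $m_l$ increases, and
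$$a_l'(z)=k'(z)\,m_l(0)+\int_0^zk'(z-u)\,dm_l(u)<0.$$
So $a_l'$ has no first positive zero. Thus $m_l$ increases and $\Theta_{l+1}$ is nonincreasing. By induction this holds at every layer, and (20) gives
$$z_{l+1}-z_l\le\frac{\bar k}{a_l\Theta_l}.\tag{21}$$

*Part 2: a barrier.* Choose constants $b$ large and $c_0$ small such that $\int_0^{b-\bar k}|k'(u)|e^{-c_0u}du\ge3/4$ and $c_0\bar k\le1/12$. Put
$$\Psi(z)=\max\{3,\ ne^{-c_0(z-b)}\}.$$
We show by induction on $l$ that $\Theta_l\le\Psi(z_l)$ at all times. The case $l=1$ is clear.

For the step, write $z=z_l$, $s=z_{l+1}-z_l$ and $A=a_l\Theta_l$. If $A\le2$, then $\Theta_{l+1}\le3$. If $z_{l+1}\le b$, then $\Psi(z_{l+1})\ge n$. In the remaining case, $A>2$, and $z\ge b-\bar k$ by (21).

The induction hypothesis gives $m_l(z-u)\ge e^{-c_0u}/\Psi(z)$. So (20) gives $a_l\le1-3/(4\Psi(z))$, and
$$\Theta_{l+1}\le1+\Big(1-\frac3{4\Psi(z)}\Big)^2\Psi(z)\le\Psi(z)-\frac14.$$
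By (21), $\Theta_{l+1}(e^{c_0s}-1)\le(1+A)\,2c_0\bar k/A\le1/4$. Adding the two bounds, we obtain $\Theta_{l+1}\le e^{-c_0s}\Psi(z)\le\Psi(z_{l+1})$.

*Part 3: the hidden states stop.* Let $1\le l<n$ and $z_*=b+c_0^{-1}\log n$, so that $\Theta_l(z)\le3$ for $z\ge z_*$. Choose $u_2$ with $k(u_2)=0.1$. If $z\ge z_*$ and $z_l$ reaches $z+u_2$, then (20) gives
$$a_l(z+u_2)\le1-0.9\,m_l(z)\le1-\frac{0.3}{a_l(z)}\le a_l(z)-0.09.$$
Since $0<a_l\le1$, this cannot happen twelve times in succession. Thus $z_l\le z_*+12u_2\le C\log n$.

Now fix $n$ and $\tau>0$, and let $\ell\to\infty$. Then $z_n\ge\ell(1-e^{-\tau/n})\to\infty$. By (21),
$$1\le\Theta_n\le1+\frac{\bar k^2}{(z_n-z_{n-1})^2}\longrightarrow1.$$
Since $\dot p_n=-\Theta_np_n/n$, dominated convergence gives $p_n/\ell\to e^{-\tau/n}$.

*Part 4: several points.* Formulas (5) and (6) remain valid with averages over $l$ in place of integrals, and with $J_{l+1},p_{l+1}$ in place of $J_t,p_t$. Lemma 2.1 and Property 4.1 keep their proofs, using the discrete Grönwall lemma. We check the hypotheses of the latter.

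Part 1 gives $\|\bar v\|_1\le\int_0^\infty p_n\,d\tau\le n\ell$, hence (H1). The eigenvalues of $DX\,DX^*$ are $\Theta_n/n\ge1/n$ and $1$, hence (H2) with $\lambda=1/n$.

For (H3), the function $\langle\mathbf e,v_l\rangle$ has nonpositive Hessian at $x_l$. This holds along the axis because $g_l''(z_l)\le0$, and across it because $k'<0$. The layer Jacobians are contractions, so $\|\xi_l\|\le\kappa\|\omega\|$. Then (6) gives (H3) with $h_i=2\kappa^2p_n$.

Property 4.1, with $R=Cn(1+\ell)+\log N$, gives convergence and transfers the conclusions of Part 3 to the full flow. □

## 7 Acceleration by weight decay

The slowdown comes from the old bumps, which weight decay erases.

**Theorem 7.1 (Polynomial training time).** *Let $N=1$, $\ell\ge1$ and $0<\lambda\le1$. Along the gradient flow of $L+\frac\lambda2\|v\|^2$ from $0$, we have $\|Bx_1-y\|\le6\sqrt\lambda\,\ell$ outside a set of times of measure at most $\kappa^2\ell^2/(2\lambda^2)$.*

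With $\lambda=1/(36\ell^2)$, an error of one kernel width is reached in time $O(\ell^6)$. Without weight decay this takes time $\asymp\mu(\ell)\ge ce^{c\ell}$.

*Proof.* Let $m=-\nabla L(v)$ and $\omega=v-m/\lambda$, so that $dv/d\tau=-\lambda\omega$. The objective starts at $\ell^2/2$. Therefore
$$\lambda\|v\|^2\le\ell^2,\qquad\lambda^2\int_0^\infty\|\omega\|^2d\tau\le\ell^2/2.$$
Outside a set of times of the stated measure, $\kappa\|\omega\|\le1$. Fix such a time.

The field $m_t=K(\cdot,x_t)p_t$ has zero differential at $x_t$, so $Dv_t(x_t)=D\omega_t(x_t)$. By Grönwall's lemma, $\|p_t\|\ge e^{-1}\|p_1\|$ for all $t$. Since $\|m_t\|_V=\|p_t\|$ and $\kappa\ge1$,
$$\|Bx_1-y\|=\|p_1\|\le e\|m\|\le e\lambda\big(\|v\|+\|\omega\|\big)\le e\big(\sqrt\lambda\,\ell+\lambda\big)\le6\sqrt\lambda\,\ell.\qquad\square$$

## 8 Conclusion

For separated data, gradient flow on RKHS ResNets converges globally, at any distance from the lazy regime. A single function $\mu$ describes its slow phase, its final linear phase and the solution it selects. That solution concentrates the transport in the last layers and has exponentially large energy. Gradient flow alone therefore does not produce the least-action behavior that explicit regularization enforces [10, 14].

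**Open questions and further work**

- ◇ *Interacting trajectories.* Our theorems do not cover crossing segments, which are unavoidable for an open set of planar data, or inputs closer than a kernel width. We do not know whether depth collapse persists there.
- ◇ *Other kernels.* For a general profile, substituting an exponential into (8) suggests the exponent equation $\alpha\int_0^\infty k(u)e^{-\alpha u}du=1/3$. We have proved it only in the Gaussian case.
- ◇ *Weight decay with several points.* Extending Theorem 7.1 by our method would require an analogue of Lemma 3.3 for the regularized flow.

## References

[1] R. Barboni, *Convergence and Geometric properties of Gradient Descent in the training of Deep Residual Neural Networks*, report, September 2021.

[2] R. Barboni, G. Peyré, and F.-X. Vialard, *On global convergence of ResNets: From finite to infinite width using linear parameterization*, NeurIPS, 2022. arXiv:2112.05531.

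[3] R. Barboni, G. Peyré, and F.-X. Vialard, *Understanding the training of infinitely deep and wide ResNets with Conditional Optimal Transport*, arXiv:2403.12887.

[4] P. Bartlett, D. Helmbold, and P. Long, *Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks*, ICML, 2018.

[5] L.-P. Chaintron, L. Chizat, and J. Maass, *ResNets of All Shapes and Sizes: Convergence of Training Dynamics in the Large-scale Limit*, arXiv:2603.18168.

[6] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

[7] K. Gai and S. Zhang, *A mathematical principle of deep learning: Learn the geodesic curve in the Wasserstein space*, preprint, 2021.

[8] P. Gassiat and F. Suciu, *A gradient flow on control space with rough initial condition*, arXiv:2407.11817.

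[9] S. Karkar, I. Ayed, E. de Bézenac, and P. Gallinari, *A principle of least action for the training of neural networks*, ECML PKDD, 2020.

[10] F.-X. Vialard, R. Kwitt, S. Wei, and M. Niethammer, *A shooting formulation of deep learning*, NeurIPS, 2020.

[11] P. Magal, C. C. McCluskey, and G. F. Webb, *Lyapunov functional and global asymptotic stability for an infection-age model*, Applicable Analysis, 89 (2010).

[12] P. Marion, Y.-H. Wu, M. E. Sander, and G. Biau, *Implicit regularization of deep residual networks towards neural ODEs*, arXiv:2309.01213.

[13] P. Michel, S. Mischler, and B. Perthame, *General relative entropy inequality: an illustration on growth models*, Journal de Mathématiques Pures et Appliquées, 84 (2005).

[14] H. Owhadi, *Do ideas have shape? Plato's theory of forms as the continuous limit of artificial neural networks*, arXiv:2008.03920.

[15] A. M. Saxe, J. L. McClelland, and S. Ganguli, *Exact solutions to the nonlinear dynamics of learning in deep linear neural networks*, ICLR, 2014.

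[16] O. Shamir, *Exponential convergence time of gradient descent for one-dimensional deep linear neural networks*, COLT, 2019.

[17] T. Watanabe, R. Karakida, and J. Teramae, *Depth Improves Training-Time Scaling for Difficult Tasks in Deep Linear Networks*, arXiv:2610.35514.

[18] L. Younes, *Shapes and Diffeomorphisms*, Springer, 2010.
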